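\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sn}{{\sim}}
\newcommand{\lif}{\leftarrow}
\newcommand{\eqN}{\equiv_{N_2}}
\newcommand{\entN}{\vdash_{N_2}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\FA}{\mathit{FA}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\spt}{\mathbf{sup}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\BK}[1]{\textbf{BK-#1}}

\title{Updates in Answer Set Programming:\\ Operators Determined by Their Structural Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osorio and Cuevas gave an update operator for extended logic programs that satisfies six AGM-style postulates, among them Weak Independence of Syntax (WIS). It accepts circular justifications and lets unrelated parts of a program interfere. We give an operator without these two defects. It satisfies the six postulates, causal rejection, splitting over disjoint alphabets, invariance under renaming, and a strengthening of WIS that covers both arguments. We call such operators \emph{regular}. Ours uses no new atoms, has output of polynomial size, and accepts any propositional theory as the update. Regularity and three conditions on non-circular answer sets determine its answer sets uniquely. With two more conditions this extends to update sequences of any length. We also prove that, up to strong equivalence, exactly two regular operators satisfy the two supplementary AGM postulates and a weak consistency condition. One is plain union. Both exclude circular justifications, but both leave some simple conflicts without an answer set. Throughout, the programs being updated are finite and propositional, and each head is a literal or $\bot$.
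\end{abstract}

\section{Introduction}

Answer set programming has a monotonic basis in the logic $\mathbf{N_2}$, the logic of here-and-there with strong negation. Answer sets are certain minimal models in this logic \cite{Pearce}, and two programs can replace each other in every larger program exactly when they are equivalent in it \cite{LPV}. This makes it possible to ask of logic programs the questions that Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM} asked of classical theories.

Suppose that an agent holds a program $P$ and receives newer information $U$. Under the \emph{causal rejection} principle, it may give up an old rule only when a newer rule with the opposite head applies. The operator $\oplus_1$ of Eiter et al.\ \cite{Eiter} is a standard realization of this principle. Osorio and Cuevas \cite{OC} translated the six basic AGM postulates into properties \BK1 to \BK6 based on $\mathbf{N_2}$. The last is Weak Independence of Syntax:
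\[
\text{(WIS):}\qquad U\eqN V \ \text{ implies that $P\oplus U$ and $P\oplus V$ have the same answer sets.}
\]
They proved that $\oplus_1$ satisfies WIS for updates without tautologies, and that a variant $\oplus_3'$ satisfies all six properties for pairs of extended logic programs \cite[Theorems 8 and 9]{OC}. They also reported two defects of $\oplus_3'$. A positive cycle in the update can override an old rule, and a conflict in one part of a program can change the answer sets of an unrelated part \cite[Examples 7 and 8]{OC}. They left the search for a better semantics to future work.

Other approaches meet some of these demands. The refined semantics \cite{ABBL} and its extension to strong negation \cite{SBL} exclude circular rejection. They do not minimize rejection, and so they fail \BK4, which asks for the answer sets of $P\cup U$ whenever there are any. The minimal update answer sets of \cite{Eiter} do minimize rejection, but they keep the cycle of \cite[Example 7]{OC}. Operators that withdraw a minimal set of old rules \cite{SI,ZOAD,BZWS} do not confine themselves to causal rejection. Among these works, \cite{ZOAD} already considers WIS together with \BK4. Revision based on SE-models has a full AGM theory with representation theorems \cite{DSTW,DPW,SchI}, but it identifies strongly equivalent old programs. Slota and Leite \cite{SL14} showed that an operator which does this cannot both keep answer sets supported and update facts in the usual way. They therefore proposed to compare programs rule by rule \cite{SL17}.

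Our contributions are as follows. First, we strengthen WIS to a property that compares old programs head by head, modulo the update. We show that $\oplus_1$ satisfies it for updates without tautologies (Theorem~\ref{t:lis}). We call an operator \emph{regular} if it satisfies this property, \BK1 to \BK6 and causal rejection, treats disjoint alphabets separately, and is invariant under renaming. Second, we construct a regular operator that has neither defect of $\oplus_3'$ (Theorem~\ref{t:exist}). Every regular operator with three further properties, called Foundedness, Coherence and Selection, has the same answer sets (Theorem~\ref{t:unique}). Two additional properties extend this result to sequences of any length (Theorem~\ref{t:seq}). Third, we prove that, up to equivalence in $\mathbf{N_2}$, exactly two regular operators satisfy the supplementary AGM postulates and a weak consistency condition (Theorem~\ref{t:two}). There the absence of circular rejection is a conclusion and not a hypothesis. We also show that no regular operator combines either supplementary postulate with Foundedness and Coherence (Theorem~\ref{t:no}).

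The constructions use two known ideas. Conflicting rules of one program disable each other, as in \cite{ABBL}, and change is measured by counting atoms, as in \cite{Dalal}. The characterizations, which show when these choices are forced, are to our knowledge new.

Section~\ref{s:back} gives the background and Section~\ref{s:prop} the properties. Sections~\ref{s:four} and~\ref{s:five} present the two operators, Section~\ref{s:seq} treats longer sequences, and Section~\ref{s:conc} concludes. The longer proofs are in the appendices.

\section{Background}\label{s:back}

In this section we fix the logic and the notation, and we recall the operator $\oplus_1$.

\subsection{The Logic $\mathbf{N_2}$}

We assume an infinite supply of atoms. A \emph{literal} is an atom $a$ or its strong negation $\sn a$, and $\sn L$ is the complement of the literal $L$. Formulas are built from literals and $\bot$ with $\land,\lor,\to$. We abbreviate $F\to\bot$ by $\neg F$ and $\neg\bot$ by $\top$. A \emph{theory} is a finite set of formulas.

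Let $\cA$ be a finite set of atoms and $\Lit_\cA$ its set of literals. A \emph{world} over $\cA$ is a set $M\subseteq\Lit_\cA$ without complementary literals. We write $M\models F$, and call $M$ a \emph{model} of $F$, if $F$ is classically true when exactly the literals in $M$ are true. A \emph{pair} is $(X,M)$ with $M$ a world and $X\subseteq M$. It satisfies a literal $L$ if $L\in X$, it never satisfies $\bot$, and $\land,\lor$ are treated as usual. It satisfies $F\to G$ if $M\models F\to G$ and, in addition, $(X,M)\not\models F$ or $(X,M)\models G$.

Pairs are the models of $\mathbf{N_2}$ \cite{Pearce,LPV}. Thus $T\entN T'$ means that every pair satisfying $T$ satisfies $T'$, and $T\eqN T'$ means that this holds in both directions. It suffices to consider pairs over any $\cA$ that contains the atoms involved. A theory is \emph{consistent} if it has a model. We use the following facts freely:
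\begin{itemize}
\item $(M,M)\models F$ iff $M\models F$, and $(X,M)\models F$ implies $M\models F$;
\item $(X,M)\models\neg F$ iff $M\not\models F$.
\end{itemize}

\subsection{General Notation}

A \emph{rule} $h\lif B$ is the formula $B\to h$. Its \emph{head} $h$ is a literal or $\bot$, and its \emph{body} $B$ is built from literals, $\top$ and $\bot$ with $\land$ (also written as a comma), $\lor$ and $\neg$. A rule with head $\bot$ is a \emph{constraint}. We identify $L$ with the \emph{fact} $L\lif\top$. A rule whose body is false in $M$ holds in every pair $(X,M)$.

A \emph{program} is a finite set of rules. It is an \emph{extended logic program} (ELP) if each body is a conjunction of formulas $L$ and $\neg L$. An ELP is \emph{tau-free} if no rule has its head as a conjunct of its body. We write $P[h]$ for the set of rules of $P$ with head $h$. As in \cite{OC}, $\spt(L,P)$ is the disjunction of the bodies in $P[L]$, or $\bot$ if there are none. We say that $P$ \emph{supports} $L$ in $M$ if $M\models\spt(L,P)$.

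We need three auxiliary programs. Let $(X,M)$ be a pair and $\cM$ a set of worlds, all over $\cA$.
\begin{itemize}
\item $\delta_M=\{\bot\lif\neg K\mid K\in M\}\cup\{\bot\lif L\mid L\in\Lit_\cA,\ L\notin M,\ \sn L\notin M\}$. Its pairs over $\cA$ are those with second component $M$.
\item $W_{X,M}=\delta_M\cup X\cup\{K\lif K'\mid K,K'\in M\setminus X\}$. Its pairs over $\cA$ are $(X,M)$ and $(M,M)$.
\item $\Gamma(\cM)$ consists of the rules $L\lif\neg\neg L$ for $L\in\Lit_\cA$ and, for each world over $\cA$ outside $\cM$, a constraint excluding just that world. Its pairs over $\cA$ are the $(M,M)$ with $M\in\cM$.
\end{itemize}
For sets of worlds over disjoint alphabets, $\cM_1\times\cM_2$ denotes $\{M_1\cup M_2\mid M_1\in\cM_1,\ M_2\in\cM_2\}$.

\subsection{Answer Sets}

A model $M$ of $T$ is an \emph{answer set} of $T$ if no pair $(X,M)$ with $X\neq M$ satisfies $T$. We write $\AS(T)$ for the set of answer sets, and $T\equiv T'$ if $\AS(T)=\AS(T')$. The definition immediately gives the following.
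\begin{itemize}
\item[(F1)] If $M\in\AS(T)$ and $M\models V$, then $M\in\AS(T\cup V)$. If $V$ consists of constraints, then $T\cup V$ has no other answer sets.
\item[(F2)] Answer sets of $T$ use only atoms of $T$. If $T_1$ and $T_2$ share no atom, then $\AS(T_1\cup T_2)=\AS(T_1)\times\AS(T_2)$.
\end{itemize}
We also need a variant of the strong equivalence theorem of \cite{LPV}, in which contexts that leave a theory without answer sets are not used.

\begin{lemma}\label{l:test}
Let $T$ and $T'$ be consistent theories. Suppose that $T\cup W\equiv T'\cup W$ for every program $W$ for which both sides have answer sets. Then $T\eqN T'$.
\end{lemma}

\begin{proof}
Work over the atoms of $T\cup T'$. Taking $W=\Gamma(\cM)$, with $\cM$ the set of all worlds, shows that $T$ and $T'$ have the same models. Suppose that $(X,M)$ satisfies $T$ but not $T'$. Then $M$ is a model of both, and $X\ne M$. For a new atom $z$ let
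\[
W=W_{X,M}\cup\{z\lif\neg\neg z\}\cup\{K\lif z\mid K\in M\}.
\]
The world $M\cup\{z\}$ is an answer set of both $T\cup W$ and $T'\cup W$, while $M$ is an answer set of the second only. This contradicts the hypothesis. The other direction is symmetric.
\end{proof}

\subsection{Update Programs}\label{s:upd}

We use the following description of $\oplus_1$, given in \cite[Theorem 4]{Eiter} and \cite[Lemma 2]{OC}. For ELPs $P$ and $U$, call a rule $L\lif B$ of $P$ \emph{rejected} in $M$ if $M\models B$ and $U$ supports $\sn L$ in $M$. Then $M$ is an answer set of $P\oplus_1U$, restricted to the original atoms, iff it is an answer set of $U$ together with the rules of $P$ that are not rejected in $M$.

The program $P\oplus_3'U$ of \cite{OC} is $P\cup U$ if this has answer sets. Otherwise it has the answer sets of $P\oplus_1U'$, where $U'$ is $U$ without its tautologies.

\section{Properties}\label{s:prop}

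An \emph{update operator} $\oplus$ maps a program $P$ and a theory $U$ to a theory $P\oplus U$. All our results also hold, with the same proofs, if $U$ ranges only over programs. We begin with the postulates of \cite{OC}. Our \BK1 is stronger than theirs, since it forbids new atoms.

\begin{description}
\item[BK-1:] $P\oplus U$ uses only atoms of $P\cup U$, and it is a program if $U$ is.
\item[BK-2:] $P\oplus U\entN U$.
\item[BK-3:] $P\cup U\entN P\oplus U$.
\item[BK-4:] If $P\cup U$ has answer sets, then $P\oplus U\equiv P\cup U$.
\item[BK-5:] If $U$ is inconsistent, then so is $P\oplus U$.
\item[BK-6 (WIS):] If $U\eqN V$, then $P\oplus U\equiv P\oplus V$.
\end{description}

The two supplementary AGM postulates generalize the third and the fourth, and we translate them in the same way. We also add a weak form of the half of the fifth postulate that \cite{OC} omits. That half says that $P\oplus U$ is inconsistent only if $U$ is, and together with \BK2 it implies \BK{5$'$}.

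\begin{description}
\item[BK-5$'$:] If $P\oplus U$ is inconsistent, then so is $P\oplus(U\cup V)$.
\item[BK-7:] $(P\oplus U)\cup V\entN P\oplus(U\cup V)$.
\item[BK-8:] If $(P\oplus U)\cup V$ has answer sets, then $P\oplus(U\cup V)\equiv(P\oplus U)\cup V$.
\end{description}

Next we state four structural properties. A \emph{renaming} is a permutation $\pi$ of the literals with $\pi(\sn L)=\sn\pi(L)$.

\begin{description}
\item[Local Independence of Syntax (LIS):] If $U\eqN V$ and $P[h]\cup U\eqN Q[h]\cup V$ for every head $h$, then $P\oplus U\equiv Q\oplus V$.
\item[Splitting:] If $P_1\cup U_1$ and $P_2\cup U_2$ share no atom, then
\[(P_1\cup P_2)\oplus(U_1\cup U_2)\eqN(P_1\oplus U_1)\cup(P_2\oplus U_2).\]
\item[Neutrality:] $\AS(\pi P\oplus\pi U)=\{\pi M\mid M\in\AS(P\oplus U)\}$ for every renaming $\pi$.
\item[Causal Rejection:] If $U$ is a program and $M\in\AS(P\oplus U)$, then every rule of $P$ that is false in $M$ has a literal head $L$, and $U$ supports $\sn L$ in $M$.
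\end{description}

WIS is the case $Q=P$ of LIS. In addition, LIS allows us to rewrite the old definition of each literal, using anything that the update says. Splitting is a form of Parikh's relevance principle \cite{Parikh}, and by (F2) it excludes the second defect of $\oplus_3'$. Neutrality is a weak form of language independence \cite{MS}. Causal Rejection is stated as in \cite{SL17}.

\begin{definition}
An operator is \emph{regular} if it satisfies \BK1 to \BK6, LIS, Splitting, Neutrality and Causal Rejection.
\end{definition}

Our first result strengthens the WIS theorem of \cite{OC} for the same operator and under the same restriction.

\begin{theorem}\label{t:lis}
The operator $\oplus_1$ satisfies LIS for all ELPs $P,Q$ and all tau-free ELPs $U,V$.
\end{theorem}

\begin{proof}
If $M\models U$, then every rule rejected in $M$ is false in $M$. A rule that is true in $M$ and whose head is not in $M$ has a false body. So by Section~\ref{s:upd}, $M$ is an answer set of $P\oplus_1U$ iff
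\begin{itemize}
\item $M\models U\cup P[\bot]$,
\item $U$ supports $\sn L$ in $M$ whenever $M\not\models P[L]$, and
\item $M$ is an answer set of $U\cup\bigcup_{K\in M}P[K]$.
\end{itemize}
Since $U$ is tau-free, it supports $K$ in one of its models $M$ iff $K\in M$ and $(M\setminus\{K\},M)\not\models U$. Hence the conjunction of the three conditions depends only on the pairs that satisfy $U$ and those that satisfy each $P[h]\cup U$.
\end{proof}

\section{A Founded Definition for Updates}\label{s:four}

In this section we construct an operator without the defects of $\oplus_3'$ and characterize it. We first say when a rejection is not circular.

\begin{definition}\label{d:founded}
A world $M$ is \emph{admissible} for $P$ if every rule of $P$ that is false in $M$ has a literal head $L$ with $\sn L\in M$. An atom $a$ is \emph{disputed} in $M$ if $M\not\models P[a]\cup P[\sn a]$. The \emph{cost} of $M$ is the number of disputed atoms. Let $P_M$ be the union of the sets $P[a]\cup P[\sn a]$ over the undisputed atoms $a$. A \emph{founded answer set} of $(P,U)$ is an admissible world $M$ with $M\in\AS(P_M\cup U)$. The set of these is denoted by $\FA(P,U)$.
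\end{definition}

A literal that overrides an old rule thus gets no help from old rules with that literal as head. It has to be derived by the update, and it cannot be used in its own derivation. This is the device of \cite{ABBL}, adapted to our language. It leads to three more properties.

\begin{description}
\item[Foundedness:] $\AS(P\oplus U)\subseteq\FA(P,U)$.
\item[Coherence:] If $\FA(P,U)\ne\emptyset$, then $P\oplus U$ has an answer set.
\item[Selection:] If $\FA(P,U\cup V)\subseteq\FA(P,U)$ and some answer set of $P\oplus U$ satisfies $V$, then $\AS(P\oplus(U\cup V))=\{M\in\AS(P\oplus U)\mid M\models V\}$.
\end{description}

Selection says that information which opens no new possibility acts as a filter. When $V$ consists of constraints, it is exactly \BK8.

\begin{lemma}\label{l:basic}
\emph{(i)} The founded answer sets of $(P,U)$ of cost $0$ are the answer sets of $P\cup U$. \emph{(ii)} Foundedness implies Causal Rejection.
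\end{lemma}

\begin{proof}
(i) A world $M$ is admissible and of cost $0$ iff $M\models P$. In that case $P_M=P\setminus P[\bot]$, and (F1) applies.

(ii) Let $U$ be a program and $M\in\FA(P,U)$. A rule of $P$ that is false in $M$ has head $\sn K$ for some $K\in M$. The pair $(M\setminus\{K\},M)$ falsifies some rule of $P_M\cup U$. That rule is true in $M$, so it has head $K$ and a body true in $M$. The atom of $K$ is disputed, so the rule belongs to $U$.
\end{proof}

Founded answer sets are obtained by adding $U$ to a program that does not depend on $U$.

\begin{definition}\label{d:tau}
The program $\tau(P)$ consists of the following items:
\begin{itemize}
\item[(i)] the constraints of $P$;
\item[(ii)] for each rule $L\lif B$ of $P$ with a literal head, the constraint $\bot\lif B,\neg L,\neg\sn L$;
\item[(iii)] for each such rule, the rule $L\lif B,\neg\sn L,\neg\spt(\sn L,P)$.
\end{itemize}
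\end{definition}

\begin{lemma}\label{l:tau}
\emph{(i)} $(X,M)\models\tau(P)$ iff $M$ is admissible for $P$ and $(X,M)\models P_M$. Hence $\AS(\tau(P)\cup U)=\FA(P,U)$.

\emph{(ii)} Under the hypothesis of LIS, $\tau(P)\cup U\eqN\tau(Q)\cup V$, and each model of $U$ has the same cost for $P$ and for $Q$.
\end{lemma}

\begin{proof}
(i) The constraints of $\tau(P)$ hold iff $M$ is admissible. Assume that it is, and consider a rule $r=(L\lif B)$ of $P$ and its version $r'$ in item (iii). If $M\not\models B$, then $(X,M)$ satisfies both. If $M\models B$, there are two cases. If $\sn L\in M$, then $r$ is false in $M$, so $r\notin P_M$, and the body of $r'$ is false in $M$. Otherwise $L\in M$ by admissibility, and $r\in P_M$ iff $M\not\models\spt(\sn L,P)$. So in both cases $r'$ agrees with $r$ at $(X,M)$ if $r\in P_M$, and holds at $(X,M)$ if $r\notin P_M$.

(ii) If $(X,M)$ satisfies $U$, then so does $(M,M)$, and each of these two pairs satisfies $P[h]$ iff it satisfies $Q[h]$. These truth values determine admissibility, the disputed atoms, and whether $(X,M)\models P_M$.
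\end{proof}

Let $C(P,k)$ be a constraint whose body says that more than $k$ of the formulas
\[
(\spt(a,P)\land\neg a)\lor(\spt(\sn a,P)\land\neg\sn a),\qquad a\text{ an atom of }P,
\]
are true. Its models are the worlds of cost at most $k$. Threshold functions have formulas of polynomial size in $\land$ and $\lor$ \cite{Valiant}, so we can take $C(P,k)$ of size polynomial in that of $P$.

Link two atoms if they occur in one formula of $P\cup U$. Each connected component of this graph gives a \emph{component} $(P^j,U^j)$ of $(P,U)$, formed by the formulas in which its atoms occur.

\begin{definition}\label{d:four}
The theory $P\oplus_4U$ consists of the following items:
\begin{itemize}
\item[(i)] $\tau(P)\cup U$;
\item[(ii)] for each component $(P^j,U^j)$ that has founded answer sets, the constraint $C(P^j,k_j)$, where $k_j$ is their least cost.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:four}
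The answer sets of $P\oplus_4U$ are the members of $\FA(P,U)$ of least cost.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:tau} and (F1), they are the members of $\FA(P,U)$ that satisfy item (ii). We may assume $\FA(P,U)\ne\emptyset$. The theory $\tau(P)\cup U$ consists of the theories $\tau(P^j)\cup U^j$ and of formulas without atoms, which must then be equivalent to $\top$. By (F2), $\FA(P,U)$ is the product of the sets $\FA(P^j,U^j)$. Costs add, so the total is least iff each summand is.
\end{proof}

We apply the definition to the two problematic examples of \cite{OC}, with shorter names for the atoms.

\begin{example}
Let $P=\{\mathit{stars},\ \sn\mathit{stars}\}$ and $U=\{\mathit{stars}\lif\mathit{venus},\ \mathit{venus}\lif\mathit{stars}\}$. The operator $\oplus_3'$ gives the circular answer set $\{\mathit{stars},\mathit{venus}\}$. In our definition $\mathit{stars}$ is disputed in every world, so $P_M=\emptyset$. The only answer set of $U$ is $\emptyset$, which is not admissible. So $P\oplus_4U$, like $P$, has no answer set.
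\end{example}

\begin{example}
Let
\begin{align*}
P&=\{\mathit{open},\quad \mathit{holiday}\lif\neg\mathit{workday},\quad \mathit{stars}\},\\
U&=\{\sn\mathit{open}\lif\mathit{holiday},\quad \mathit{workday}\lif\neg\mathit{holiday},\quad \sn\mathit{stars}\}.
\end{align*}
The founded answer sets are $\{\mathit{open},\mathit{workday},\sn\mathit{stars}\}$, of cost $1$, and $\{\sn\mathit{open},\mathit{holiday},\sn\mathit{stars}\}$, of cost $2$. The unrelated conflict about $\mathit{stars}$ makes $\oplus_3'$ accept both. The operator $\oplus_4$ keeps only the first.
\end{example}

\begin{theorem}\label{t:exist}
The operator $\oplus_4$ is regular and satisfies Foundedness, Coherence and Selection, for all programs $P$ and theories $U$. The size of $P\oplus_4U$ is polynomial in that of $P\cup U$.
\end{theorem}

\begin{proof}
The size bound, \BK1, \BK2 and \BK5 are immediate from the definition. So is Splitting, because $\tau(P_1\cup P_2)=\tau(P_1)\cup\tau(P_2)$ and the components of the union are those of its two parts. If $(X,M)\models P$, then $M$ is admissible and of cost $0$, and $P_M\subseteq P$. So Lemma~\ref{l:tau}(i) gives \BK3.

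Lemma~\ref{l:four} gives Foundedness, Coherence and Neutrality. Combined with Lemma~\ref{l:basic} it gives \BK4 and Causal Rejection, and combined with Lemma~\ref{l:tau}(ii) it gives LIS and \BK6.

For Selection, (F1) shows that the members of $\FA(P,U)$ that satisfy $V$ belong to $\FA(P,U\cup V)$. By hypothesis the latter set has no other members, and it contains a member of $\FA(P,U)$ of least cost. So the least cost is unchanged, and Lemma~\ref{l:four} applies.
\end{proof}

None of the properties mentions counting. The next lemma shows that they force it. For an operator $\oplus$, a program $P$ over $\cA$ and a set $\cM$ of worlds over $\cA$, put
\[
c_P(\cM)=\AS(P\oplus\Gamma(\cM)).
\]

\begin{lemma}\label{l:count}
Let $\oplus$ be regular. Suppose that, for all $\cA$, $P$ and $\cN\subseteq\cM$,
\begin{itemize}
\item[\rm(C1)] if $c_P(\cM)\cap\cN\neq\emptyset$, then $c_P(\cN)=c_P(\cM)\cap\cN$;
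\item[\rm(C2)] if $c_P(\cN)\ne\emptyset$, then $c_P(\cM)\neq\emptyset$.
\end{itemize}
If $\{a\}\oplus\{\sn a\}$ has an answer set for some atom $a$, then $c_P(\cM)$ always consists of the worlds of least cost among the admissible members of $\cM$. Otherwise $c_P(\cM)$ always consists of the models of $P$ in $\cM$.
\end{lemma}

\begin{proof}
See Appendix~\ref{a:count}.
\end{proof}

\begin{theorem}\label{t:unique}
If $\oplus$ is regular and satisfies Foundedness, Coherence and Selection, then $P\oplus U\equiv P\oplus_4U$ for all $P$ and $U$.
\end{theorem}

\begin{proof}
The set $\FA(P,\Gamma(\cM))$ consists of the admissible members of $\cM$. So (C2) follows from Foundedness and Coherence. For $\cN\subseteq\cM$ we have $\Gamma(\cM)\cup\Gamma(\cN)\eqN\Gamma(\cN)$, so (C1) follows from Selection and WIS. By Coherence, $\{a\}\oplus\{\sn a\}$ has an answer set. Hence the first case of Lemma~\ref{l:count} holds.

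Now let $\cM=\FA(P,U)$, over the atoms of $P\cup U$. If $\cM=\emptyset$, neither side has an answer set. Otherwise $\AS(P\oplus U)$ is a nonempty subset of $\cM$. Also $U\cup\Gamma(\cM)\eqN\Gamma(\cM)$, so $\FA(P,U\cup\Gamma(\cM))=\cM$. Selection and WIS give $\AS(P\oplus U)=c_P(\cM)$. By Lemmas~\ref{l:count} and~\ref{l:four}, this is $\AS(P\oplus_4U)$.
\end{proof}

\section{An Alternative Definition for the Supplementary Postulates}\label{s:five}

We now ask for \BK7 and \BK8 without restriction. The following theorem shows that something has to be given up.

\begin{theorem}\label{t:no}
Let $\oplus$ satisfy \BK2, \BK4 and at least one of \BK7 and \BK8. Then $\{\sn a\}$ is not an answer set of $\{a\}\oplus\{\sn a\lif\neg b\}$. In particular, $\oplus$ does not satisfy both Foundedness and Coherence.
\end{theorem}

\begin{proof}
Let $P=\{a\}$, $U=\{\sn a\lif\neg b\}$, $V=\{b\lif\neg\sn a\}$ and $M=\{\sn a\}$. The only answer set of $P\cup U\cup V$ is $\{a,b\}$, so $M\notin\AS(P\oplus(U\cup V))$ by \BK4. Suppose that $M\in\AS(P\oplus U)$. By (F1), $M$ is an answer set of $(P\oplus U)\cup V$, which contradicts \BK8. Under \BK7, $M$ is a model of $P\oplus(U\cup V)$. It is also an answer set of $U\cup V$, so \BK2 and (F1) make it an answer set of $P\oplus(U\cup V)$, again a contradiction. The last claim follows because $\FA(P,U)=\{M\}$.
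\end{proof}

We therefore minimize the cost over models instead of answer sets.

\begin{definition}
The theory $P\oplus_5U$ consists of the following items:
\begin{itemize}
\item[(i)] $\tau(P)\cup U$;
\item[(ii)] if item (i) is consistent, the constraint $C(P,k)$, where $k$ is the least cost of a model of item (i).
\end{itemize}
\end{definition}

\begin{example}
The program $\{a,b\}\oplus_5\{\sn a\}$ has the single answer set $\{\sn a,b\}$. In contrast, $\{a\}\oplus_5\{\sn a\lif\neg b\}$ has none. Here $\{a,b\}$ is a model of cost $0$, so the fact $a$ is kept, since later information may still establish $b$.
\end{example}

\begin{theorem}\label{t:two}
Union and $\oplus_5$ are regular and satisfy \BK{5$'$}, \BK7, \BK8 and Foundedness. Conversely, let $\oplus$ be a regular operator that satisfies \BK{5$'$}, \BK7 and \BK8. Then exactly one of the following holds:
\begin{itemize}
\item[\rm(i)] $P\oplus U\eqN P\cup U$ for all $P$ and $U$;
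\item[\rm(ii)] $P\oplus U\eqN P\oplus_5U$ for all $P$ and $U$.
\end{itemize}
\end{theorem}

\begin{proof}
For union, Foundedness is Lemma~\ref{l:basic}(i), and the other properties are immediate.

For $\oplus_5$, Neutrality, \BK1, \BK2 and \BK5 are immediate, and \BK3 holds as in Theorem~\ref{t:exist}. Lemma~\ref{l:tau} gives Foundedness, LIS and \BK6, and Causal Rejection follows by Lemma~\ref{l:basic}(ii). If $P\cup U$ has answer sets, then $k=0$, and Lemma~\ref{l:basic}(i) gives \BK4.

In Splitting, both sides are inconsistent if some $\tau(P_i)\cup U_i$ is. Otherwise, let $k_1,k_2$ be the two least costs. The least cost for the union is $k_1+k_2$, and a model attains it iff it attains both $k_1$ and $k_2$.

The theory $P\oplus_5U$ is consistent iff $\tau(P)\cup U$ is, which gives \BK{5$'$}. If $(P\oplus_5U)\cup V$ is inconsistent, then \BK7 and \BK8 are trivial. If it is consistent, then adding $V$ does not change $k$, so this theory is $P\oplus_5(U\cup V)$.

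Cases (i) and (ii) exclude each other because $\{a\}\oplus_5\{\sn a\}$ is consistent. We prove in Appendix~\ref{a:two} that one of them holds.
\end{proof}

The converse assumes only plain Causal Rejection, which $\oplus_1$ and $\oplus_3'$ also satisfy. So for regular operators, \BK{5$'$}, \BK7 and \BK8 already exclude circular rejection.

\section{Longer Update Sequences}\label{s:seq}

The constraints that bound the cost cannot be rejected later. Repeated updates should therefore be applied to the \emph{history} $\bP=(P_1,\dots,P_n)$, $n\ge0$, and not to the previous output. In this section an operator maps a history of programs and a theory $U$ to a theory $\bP\oplus U$.

\begin{definition}
The \emph{rank} of an atom $a$ in a world $M$ is the largest $i$ with $M\not\models P_i[a]\cup P_i[\sn a]$, or $0$ if there is none. The \emph{cost} of $M$ is $(m_n,\dots,m_1)$, where $m_i$ is the number of atoms of rank $i$. Costs are ordered lexicographically. Let $\bP_M$ be the union of the sets $P_i[a]\cup P_i[\sn a]$ with $i$ greater than the rank of $a$. Then $\FA(\bP,U)$ consists of the worlds $M$ that are admissible for $\bigcup_iP_i$ and belong to $\AS(\bP_M\cup U)$.
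\end{definition}

For $n=1$ this is Definition~\ref{d:founded}. Lexicographic counting is familiar from prioritized belief bases \cite{Benferhat}. We now read $P\cup U$ as $\bigcup_iP_i\cup U$ in \BK1, \BK3 and \BK4. We apply LIS and Splitting position by position to histories of equal length. The remaining properties keep their form. Two further properties relate the positions to each other.

\begin{description}
\item[Recency:] If $(P_1,\dots,P_{n-1})\oplus(P_n\cup U)$ has answer sets, then $(P_1,\dots,P_n)\oplus U$ has the same ones.
\item[Repetition:] Adding to $P_i$ a rule of some $P_j$ with $j>i$ does not change $\AS(\bP\oplus U)$.
\end{description}

Recency is an iterated \BK4, analogous to the conjunction principle of lexicographic revision \cite{Nayak}. Repetition is close to the augmented update property of \cite{Eiter}.

\begin{theorem}\label{t:seq}
There is an operator on histories, with output of polynomial size, that satisfies \BK1 to \BK6, LIS, Splitting, Neutrality, Foundedness, Coherence, Selection, Recency and Repetition. For every operator with these properties, $\AS(\bP\oplus U)$ consists of the members of $\FA(\bP,U)$ of least cost.
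\end{theorem}

\begin{proof}
See Appendix~\ref{a:seq}.
\end{proof}

\section{Conclusions}\label{s:conc}

The six postulates of \cite{OC} are compatible with non-circular causal rejection, with the independence of unrelated parts of a program, and with more independence of syntax than WIS. Among regular operators that satisfy Foundedness one has to choose between Coherence and the supplementary AGM postulates. Coherence together with Selection determines the answer sets of $\oplus_4$. The supplementary postulates together with \BK{5$'$} leave only union and $\oplus_5$.

Our results have some limits. As in \cite{OC}, old constraints are never rejected, and old rules have neither disjunction nor default negation in their heads. Also, our bounds concern the size of the output. Finding the least cost is an optimization problem, and we do not claim that it can be solved in polynomial time.

\appendix

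\section{Proof of Lemma \ref{l:count}}\label{a:count}

Regularity gives three facts.
\begin{itemize}
\item[(A1)] $c_P(\cM)\subseteq\cM$. If $\cM$ contains models of $P$, then $c_P(\cM)$ is the set of these models. (By \BK1, \BK2 and \BK4.)
\item[(A2)] Over disjoint alphabets, $c_{P_1\cup P_2}(\cM_1\times\cM_2)=c_{P_1}(\cM_1)\times c_{P_2}(\cM_2)$. (By WIS, Splitting and (F2).)
\item[(A3)] If $P[h]$ and $Q[h]$ have the same models in $\cM$ for every head $h$, then $c_P(\cM)=c_Q(\cM)$. (By LIS.)
\end{itemize}

\paragraph{Step 1: an order on worlds.}
This step is the usual argument for choice functions \cite{Arrow,KM}. Call $M$ \emph{viable} for $P$ if $c_P(\{M\})=\{M\}$. A viable world is admissible by Causal Rejection, since any literal that $\Gamma(\{M\})$ supports in $M$ belongs to $M$. By (C1), every member of $c_P(\cM)$ is viable. By (C2), $c_P(\cM)\ne\emptyset$ whenever $\cM$ has a viable member.

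For viable $M,N$ write $M\preceq_PN$ if $M\in c_P(\{M,N\})$. This relation is total. If $M\in c_P(\cM)$ and $N\in\cM$ is viable, then (C1) gives
\begin{equation}\label{e:choice}
M\preceq_PN,\qquad\text{and}\qquad N\preceq_PM\ \text{ iff }\ N\in c_P(\cM).
\end{equation}
Suppose that $M_1\preceq_PM_2\preceq_PM_3$, and let $\cM=\{M_1,M_2,M_3\}$. By \eqref{e:choice}, if $c_P(\cM)$ contains $M_3$ it contains $M_2$, and if it contains $M_2$ it contains $M_1$. It is nonempty, so it contains $M_1$, and $M_1\preceq_PM_3$. Thus $\preceq_P$ is a total preorder, and by \eqref{e:choice} the set $c_P(\cM)$ consists of the least viable members of $\cM$. We call two worlds \emph{tied} if each is below the other.

\paragraph{Step 2: reduction to one program.}
Take a new atom $x_L$ for each $L\in\Lit_\cA$, and let $G=\{L\lif x_L\mid L\in\Lit_\cA\}$. For an admissible $M$ put
\[
M^*=M\cup\{x_L\mid M\not\models P[L]\}.
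\]
For a set $\cM$ of admissible worlds, let $\cM^*=\{M^*\mid M\in\cM\}$.

Let $\mathcal{Z}$ be the set of all worlds over the new atoms. By (A1) and (A2), $c_P(\cM\times\mathcal Z)=c_P(\cM)\times\mathcal Z$. Since $\cM^*\subseteq\cM\times\mathcal Z$, we obtain
\begin{equation}\label{e:star}
c_P(\cM^*)=c_P(\cM)^*,
\end{equation}
by (C1) if $c_P(\cM)\ne\emptyset$ and by (C2) otherwise. Each $M^*$ satisfies $P[\bot]$. It falsifies $G[L]$ iff it falsifies $P[L]$, because $M\not\models P[L]$ implies $L\notin M$. So (A3) and \eqref{e:star} give $c_G(\cM^*)=c_P(\cM)^*$. Hence $M$ is viable for $P$ iff $M^*$ is viable for $G$, and $M\preceq_PN$ iff $M^*\preceq_GN^*$.

\paragraph{Step 3: the viable worlds.}
The program $G$ is the union of the programs $G_a=\{a\lif x_a,\ \sn a\lif x_{\sn a}\}$. Their alphabets $\{a,x_a,x_{\sn a}\}$ are disjoint, and we call them \emph{blocks}. Over a block, call the worlds $\emptyset,\{a\},\{\sn a\}$ \emph{clear}, and the worlds $\{\sn a,x_a\},\{a,x_{\sn a}\}$ \emph{marked}. Clear worlds satisfy $G_a$ and marked worlds do not. A world is \emph{standard} if it is clear or marked on every block. Each $M^*$ is standard, and its number of marked blocks is the cost of $M$.

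By (A2), a standard world is viable iff it is viable on every block. Clear worlds are viable by (A1). For a marked world $S=\{\sn L,x_L\}$, (A1) to (A3) and WIS give
\[
c_{G_a}(\{S\})=c_{\{L\}}(\{S\})=\AS(\{L\}\oplus\{\sn L\})\times\{\{x_L\}\}.
\]
By Neutrality, $\{L\}\oplus\{\sn L\}$ has an answer set for every literal $L$ or for none. If it has none, the worlds viable for $P$ are the admissible worlds of cost $0$, that is, the models of $P$. With (A1), this proves the second case of the lemma. From now on assume the first case. Then all standard worlds are viable for $G$, and all admissible worlds are viable for $P$.

\paragraph{Step 4: the order counts marked blocks.}
Let two standard worlds differ on one block only. By (A1) and (A2), they are tied if both are clear on that block. If one is clear and the other is marked, then the first is strictly below the second.

Extend each renaming $\pi$ of $\Lit_\cA$ by $\pi(x_L)=x_{\pi(L)}$, fixing all other atoms. Then $\pi G=G$, so $\pi$ preserves $\preceq_G$ by Neutrality and WIS. A standard world $N$ is tied with $\pi N$. Indeed, $\pi$ has finite order, so a strict inequality between the two would give a strict cycle through $N,\pi N,\pi^2N,\dots$

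Take two standard worlds with equally many marked blocks. Replacing their clear parts by $\emptyset$ gives worlds tied with them, and some $\pi$ maps one result to the other. So the two worlds are tied. Clearing a marked block gives a strictly lower world. Therefore $\preceq_G$ orders the standard worlds by their number of marked blocks. By Step 2, $\preceq_P$ orders the admissible worlds by cost, and Step 1 completes the proof. \qed

\section{Proof of the Converse in Theorem \ref{t:two}}\label{a:two}

Let $\oplus$ be regular and satisfy \BK{5$'$}, \BK7 and \BK8. We first show that the postulates about answer sets then hold in $\mathbf{N_2}$.

\begin{lemma}\label{l:strong}
\emph{(a)} If $P\cup U$ is consistent, then $P\oplus U\eqN P\cup U$.

\emph{(b)} If $(P\oplus U)\cup V$ is consistent, then $P\oplus(U\cup V)\eqN(P\oplus U)\cup V$.

\emph{(c)} Under the hypothesis of LIS, $P\oplus U\eqN Q\oplus V$.
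\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:test} in each case.

(a) Both theories are consistent by \BK3. If both have answer sets after adding $W$, these are the answer sets of $P\oplus(U\cup W)$, by \BK8 and \BK4.

(b) Both theories are consistent by \BK7. If both have answer sets after adding $W$, these are the answer sets of $P\oplus(U\cup V\cup W)$, by \BK8.

(c) The hypothesis of LIS is preserved when $W$ is added to $U$ and $V$. So $P\oplus(U\cup W)\equiv Q\oplus(V\cup W)$ for all $W$. Suppose that $P\oplus U$ has a model $M$. Viewing $M$ also as a set of facts, it is an answer set of $(P\oplus U)\cup M$. By \BK8 it is one of $P\oplus(U\cup M)$, and hence of $Q\oplus(V\cup M)$. So $Q\oplus V$ is consistent by \BK{5$'$}. By symmetry, the two theories are both inconsistent or both consistent. In the latter case \BK8 gives the hypothesis of Lemma~\ref{l:test}.
\end{proof}

\paragraph{Step 1: the models.}
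The answer sets of $P\oplus\Gamma(\cM)$ are exactly its models over $\cA$, by \BK1 and \BK2. Given WIS, (C1) therefore follows from \BK8, and (C2) follows from \BK{5$'$}. So Lemma~\ref{l:count} applies.

Let $\cA$ contain the atoms of $P\cup U$, and let $\cM$ be the set of models of $U$ over $\cA$. Then $U\cup\Gamma(\cM)\eqN\Gamma(\cM)$. By \BK2, the models of $P\oplus U$ over $\cA$ are the answer sets of $(P\oplus U)\cup\Gamma(\cM)$. This set equals $c_P(\cM)$, by WIS and \BK8 if it is nonempty, and by WIS and \BK{5$'$} if it is empty.

In the second case of Lemma~\ref{l:count}, $P\oplus U$ thus has the same models as $P\cup U$. Either both are inconsistent or Lemma~\ref{l:strong}(a) applies, so (i) holds. From now on assume the first case. Then $P\oplus U$ and $P\oplus_5U$ have the same models, for all $P$ and $U$.

Fix such a model $M$ over $\cA$, and let $X\subseteq M$. By Lemma~\ref{l:tau}, $(X,M)\models P\oplus_5U$ iff $(X,M)\models P_M\cup U$. The world $M$ is admissible and is the only model of $\delta_M$ over $\cA$, so $M\models P\oplus\delta_M$. Two applications of Lemma~\ref{l:strong}(b) give
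\[
(P\oplus U)\cup\delta_M\ \eqN\ P\oplus(U\cup\delta_M)\ \eqN\ (P\oplus\delta_M)\cup U.
\]
To prove (ii), it therefore remains to show that
\begin{equation}\label{e:goal}
(X,M)\models P\oplus\delta_M\quad\text{iff}\quad(X,M)\models P_M.
\end{equation}

\paragraph{Step 2: reduction to facts.}
Let $W=W_{X,M}$, and consider the set of facts
\[
Q=\{L\in\Lit_\cA\mid(X,M)\not\models P[L]\}.
\]
We have $Q\cap X=\emptyset$. For $L\notin M$, we have $L\in Q$ iff $M\not\models P[L]$. Hence $M$ is admissible for $Q$, and $M\models Q\oplus\delta_M$ by Step 1.

We claim that $P[h]\cup W\eqN Q[h]\cup W$ for every head $h$. Only $(X,M)$ and $(M,M)$ need to be checked. If $h\notin Q$, which includes $h=\bot$, both pairs satisfy $P[h]$, and $Q[h]=\emptyset$. If $h\in Q$, then $(X,M)$ satisfies neither $P[h]$ nor $Q[h]$, and $(M,M)$ satisfies each of them iff $h\in M$. This proves the claim. Since $\delta_M\subseteq W$, parts (b) and (c) of Lemma~\ref{l:strong} give
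\[
(P\oplus\delta_M)\cup W\ \eqN\ P\oplus W\ \eqN\ Q\oplus W\ \eqN\ (Q\oplus\delta_M)\cup W.
\]
So $(X,M)\models P\oplus\delta_M$ iff $(X,M)\models Q\oplus\delta_M$.

\paragraph{Step 3: one atom at a time.}
Let $\delta^0$ be the part of $\delta_M$ on the atoms that do not occur in $M$. No fact of $Q$ uses these atoms. By Splitting, $Q\oplus\delta_M$ is equivalent in $\mathbf{N_2}$ to the union of $\emptyset\oplus\delta^0\eqN\delta^0$ and the theories
\[
T_K=(Q\cap\{K,\sn K\})\oplus\{\bot\lif\neg K\},\qquad K\in M.
\]
If $\sn K\notin Q$, then $T_K\eqN(Q\cap\{K\})\cup\{\bot\lif\neg K\}$ by Lemma~\ref{l:strong}(a).

Suppose that $\sn K\in Q$. By Step 1, $\{K\}$ is a model of $T_K$. It falsifies the old fact $\sn K$, and the update has no rule with head $K$. By Causal Rejection it is not an answer set, so $(\emptyset,\{K\})\models T_K$. Since $T_K$ uses only the atom of $K$, it holds in every pair with second component $M$.

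It follows that $(X,M)\models Q\oplus\delta_M$ iff there is no $K\in M$ with $K\in Q$ and $\sn K\notin Q$. In other words, $(X,M)\models P[K]$ for every $K\in M$ whose atom is undisputed. All other rules of $P_M$ have bodies that are false in $M$. This proves \eqref{e:goal}. \qed

\section{Proof of Theorem \ref{t:seq}}\label{a:seq}

Write $P_{\ge i}$ for $P_i\cup\dots\cup P_n$.

\paragraph{Existence.}
Define $\tau(\bP)$ by applying Definition~\ref{d:tau} to the rules of each $P_i$, with $\spt(\sn L,P_{\ge i})$ in item (iii). Let $M$ be admissible, and let $L\lif B$ be a rule of $P_i$ with $M\models B$. If $\sn L\in M$, the atom of $L$ has rank at least $i$. If $L\in M$, it has rank at least $i$ iff $M\models\spt(\sn L,P_{\geq i})$. So the added conditions are true iff the rank is below $i$, and Lemma~\ref{l:tau} holds with $\bP_M$ in place of $P_M$.

The statement ``$a$ has rank $i$'' is expressed by a body of polynomial size. A lexicographic bound on the cost is a Boolean combination, of polynomial size, of thresholds of these bodies. So Definition~\ref{d:four} applies and gives output of polynomial size. Costs add over components, the lexicographic order is invariant under addition, and the admissible worlds of zero cost are the models of $\bigcup_iP_i$. Costs are also invariant under renaming. These facts and Lemma~\ref{l:tau} are all that the proofs of Lemma~\ref{l:four} and Theorem~\ref{t:exist} use for the listed properties other than Recency and Repetition.

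Copying a rule to an earlier position changes neither admissibility, nor any rank, nor $\bP_M$. This gives Repetition.

For Recency, let $\bP'=(P_1,\dots,P_{n-1})$. If $M\models P_n$, then ranks and admissibility agree for $\bP$ and $\bP'$, and $\bP_M=\bP'_M\cup(P_n\setminus P_n[\bot])$. So $\FA(\bP',P_n\cup U)$ consists of the members of $\FA(\bP,U)$ with $m_n=0$. If there are any, the two sets have the same members of least cost.

\paragraph{Uniqueness.}
Define $c_{\bP}$ as before. As in the proof of Theorem~\ref{t:unique}, (C1) and (C2) hold and $\AS(\bP\oplus U)=c_{\bP}(\FA(\bP,U))$. Facts (A1) to (A3) hold for histories, with $\bigcup_iP_i$ in (A1) and position by position in the other two. By Foundedness and Coherence, the viable worlds are the admissible ones. The construction of the preorder in Step 1 of Appendix~\ref{a:count} uses only (A1), (C1) and (C2). It remains to show that this preorder compares costs.

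Take new atoms $x_{L,i}$ for $L\in\Lit_\cA$ and $1\le i\le n$. Let $G_i=\{L\lif x_{L,i}\mid L\in\Lit_\cA\}$ and $\mathbf G=(G_1,\dots,G_n)$. For an admissible $M$ put
\[
M^*=M\cup\{x_{L,i}\mid \sn L\in M\text{ and the atom of $L$ has rank }i\ge1\}.
\]
Equation \eqref{e:star} holds with the same proof. The world $M^*$ falsifies $P_{\ge i}[L]$ iff $\sn L\in M$ and the atom of $L$ has rank at least $i$. This holds iff $M^*$ falsifies $G_{\ge i}[L]$. By Repetition we may replace each $P_i$ by $P_{\ge i}$ and each $G_i$ by $G_{\geq i}$. So (A3) gives $c_{\mathbf G}(\cM^*)=c_{\bP}(\cM)^*$. The cost of $M^*$ for $\mathbf G$ is that of $M$ for $\bP$.

The block of $a$ now consists of $a$ and all $x_{a,i}$ and $x_{\sn a,i}$. Its marked worlds are the sets $\{\sn L,x_{L,i}\}$, and such a world has rank $i$. Standard worlds are admissible for $\mathbf G$, and hence viable. The argument of Step 4 of Appendix~\ref{a:count}, with $\pi(x_{L,i})=x_{\pi(L),i}$, shows that standard worlds of equal cost are tied.

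Finally, let $M,N$ be standard, with $M$ of smaller cost. Let $j$ be the largest rank at which their counts differ. Replacing $N$ by a standard world of the same cost, we may assume that it agrees with $M$ on every block where $M$ has rank at least $j$. By (A2) we may delete these blocks. Then $M\models G_{\ge j}$ and $N\not\models G_j$. By Foundedness and Coherence, $M$ is the only answer set of
\[
(G_1,\dots,G_{j-1})\oplus\bigl(G_{\ge j}\cup\Gamma(\{M,N\})\bigr).
\]
Applying Recency $n-j+1$ times gives $c_{\mathbf G}(\{M,N\})=\{M\}$. So $M$ is strictly below $N$, as required. \qed

\end{document}
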